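\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}[theorem]{Invariant}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\co}[1]{\mbox{\normalfont\ttfamily #1}}
\newcommand{\nil}{\co{nil}}
\newcommand{\Lm}{L_{\max}}
\title{A Simpler Proof of Space and Time Bounds\\ for Multiversion Garbage Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-David, Blelloch, Fatourou, Ruppert, Sun and Wei (DISC 2021) showed that
timestamped version lists can be garbage collected wait-free, in constant amortized
time per version, and in space proportional to the peak number of needed versions plus
an additive term. Most of their proof is the analysis of a concurrent doubly-linked
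list. We prove the same end-to-end bounds, in the same model, with a collector that
needs no such list.

The mechanism that detects obsolete versions already revisits old versions
periodically. We let each visit splice out obsolete nodes that follow the visited one.
Lists then remain singly linked, removal is one short loop, and the space bound follows
by counting triples of consecutive nodes. As in the original result, unlinking is
deterministic and uses reads, writes and CAS. Freeing memory relies on reference
counting, which adds fetch-and-add and makes the time bounds hold in expectation.
\end{abstract}

\section{Introduction}

A multiversioned system stores the history of each object in a \emph{version list}
ordered by timestamp~\cite{Reed78}. A query announces a timestamp $t$ and reads, from
each object, the newest version whose timestamp is at most $t$. An old version is
\emph{needed} while some announced timestamp selects it. Multiversion garbage
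collection (MVGC) is the task of reclaiming the other old versions, which may lie
anywhere in their lists.

Ben-David et al.~\cite{BBF21} gave a wait-free MVGC scheme with the following
guarantees. Suppose that $P$ processes, each running one query at a time, share $M$
version lists. Let $H$ be the peak number of needed old versions, and $\Lm$ the largest
number of versions appended to one list.
\begin{enumerate}
\item Using reads, writes and CAS, and $O(1)$ amortized steps per version, the scheme
keeps the total length of the lists within $O(M+H+P^2\log P+P\log\Lm)$.
\item With fetch-and-add, and $O(1)$ expected amortized steps per version, it also
frees the memory. The additive term becomes $O(P^2\log P+P^2\log\Lm)$ when each process
holds $O(1)$ pointers to versions.
\item Applied to the snapshottable data structures of Wei et al.~\cite{WBB21}, with
constant-size nodes, it uses space proportional to the peak necessary space plus the
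same additive term. The original operations keep their expected amortized cost. A query
that reads each object at most once costs, in the same sense, its sequential complexity
plus the number of concurrent versioned CAS operations.
\end{enumerate}
We give a new proof of all three statements: the first in Theorems~\ref{thm:time}
and~\ref{thm:space}, the second in Theorem~\ref{thm:reclaim}, and the third in
Theorems~\ref{thm:appspace} and~\ref{thm:apptime}.

The scheme of~\cite{BBF21} first identifies an obsolete node and then asks the list to
remove it. The list must find the node's predecessor, so it is doubly linked, and its
two pointer directions must be kept consistent. A removal that cannot proceed at once
must be completed later by some other removal. This leads to three splicing routines,
descriptors for helping, and recursion along an implicit tree. The longest arguments
in~\cite{BBF21} show that these parts keep the list intact and never forget a postponed
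removal.

We let the \emph{predecessor} do the work. Old versions circulate in a shared pool, as
they must anyway in order to be tested against the announcements. Whenever a node is
tested, it also splices out obsolete nodes that follow it. No predecessor has to be
located, and nobody has to remember a postponed removal, because the predecessor will
come round again. One rule limits the harm done by a stalled process: every node has a
fixed rank, and a node that outranks both of its neighbours is left alone. Of two
adjacent obsolete nodes, this rule protects at most one. A pass through the pool
therefore deals with about a third of the obsolete nodes, which is enough to keep up
with the updates.

Our proof uses no lemma of~\cite{BBF21}. It bypasses that paper's stand-alone theorems
about doubly-linked lists and does not reprove them. Our constant factors are larger,
and we bound the amortized cost of an update without matching the worst-case cost of a
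single removal in~\cite{BBF21}.

\section{Related Work}

\paragraph{Multiversion Garbage Collection.}
Earlier collectors that remove intermediate versions do so by scanning whole
lists~\cite{BLNK19,Lee16,LS13}. The closest work after~\cite{BBF21} is by Wei,
Blelloch, Fatourou and Ruppert~\cite{WBFR23}, who replace its list by two simpler ones.
In their doubly-linked list, a removal costs time proportional to the length of a chain
of concurrently removed nodes. Their singly-linked list is compacted by a traversal
from the head. Both keep a strong bound on reachable versions but give up constant
amortized time. We know of no earlier proof of the combined bounds other than that
of~\cite{BBF21}.

\paragraph{Techniques We Reuse.}
Several ideas come from~\cite{BBF21}. Our pool adapts their range tracker, including
its sorted batches and the method of analyzing one pass through it. Our ranks are a
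variant of their priorities, and their list also never splices a node that lies above
both neighbours in their implicit tree. The idea of leading a traversal from a removed
node to a higher neighbour, so that it holds little garbage, is theirs. So is the use
of birth and retirement timestamps in Section~\ref{sec:app}. Freezing a node's link
before splicing it out is due to Harris~\cite{Harris01}, and pointers from removed
nodes to their predecessors appear in Fomitchev and Ruppert~\cite{FR04}. Cutting a list
into short monotone pieces at the local extrema of a labelling is familiar from
parallel list ranking~\cite{AM91,CV86}. Pacing a collector by the rate of allocation
goes back to Baker~\cite{Baker78}. Our contribution is to drive local splices by the
pool's repeated visits, together with the analysis that this permits.

\section{Preliminaries}\label{sec:prelim}

There are $P$ asynchronous processes, which may crash. They communicate by reads,
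writes and CAS on words. A word holds a pointer, a timestamp or a counter, and its
highest and lowest set bits can be found in constant time. Local steps and local memory
count towards all bounds. A \emph{time} is a configuration of the execution.
\emph{Amortized} bounds mean that, after initialization, the total number of steps in a
finite execution is at most the sum of the stated costs of the operations invoked.
\emph{Expected amortized} bounds refer to the expectation of that total. Logarithms are
binary and, inside $O(\cdot)$, at least~$1$.

We use three general-purpose tools. All are linearizable and wait-free, so we treat
their operations as atomic. The first two are deterministic and use only reads, writes
and CAS.

\begin{description}
\item[Atomic copy {\cite[Result 2]{BW20a}}.] A \emph{destination} is a single-writer
register with an extra operation, \co{swcopy}, that atomically copies a given memory
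word into it. One can implement $P$ destinations with $O(1)$ steps per operation in
$O(P^2)$ space.
\item[Allocation and stacks {\cite[Results 1 and 2]{BW20b}}.] Fixed-size records can be
allocated and freed in $O(1)$ steps with $O(P^2)$ space overhead. A stack of $m$
pointers can be implemented with $O(P)$ steps per operation in $O(m+P^2)$ space. (The
stack builds on~\cite{FK14}, and assumes that blocks returned to its allocator remain
readable.)
\item[Reference counting {\cite[Theorem 1]{ABW21}}.] Given also fetch-and-add,
reference-counted pointers can be safely read, copied, released and updated by CAS in
$O(1)$ expected steps. This excludes the cost of \emph{disposing} of a record whose
count reaches zero, that is, freeing it and releasing its pointers. The space overhead
is $O(P^2)$, and $O(P^2)$ decrements are deferred at any time.
\end{description}
Reference counting is not used before Section~\ref{sec:reclaim}. Until then, list nodes
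and their auxiliary records are not freed. Pseudocode is in the style of C++, and
\co{p} is the executing process.

\section{Revisiting Old Versions}\label{sec:pool}

A shared integer \co{Clock} never decreases. A process \emph{announces} a timestamp by
copying \co{Clock} into its destination \co{Ann[p]}, and withdraws it by writing
$\bot$. An \emph{entry} consists of an object and an interval
$[\co{low},\co{high})$. Once added to a pool, an entry is \emph{needed} whenever its
interval contains a value stored in \co{Ann}.

A \emph{pool} repeatedly passes each of its entries to a client routine \co{visit},
with a flag \co{clear} saying whether the entry was found to be unneeded. When
\co{visit} returns true, the entry is \emph{dropped} from the pool.

\begin{assumption}\label{ass:pool}
Each entry is added once, and satisfies $\co{high}\le\co{Clock}$ at that time. The
entries that one process adds to a pool have non-decreasing values of \co{high}.
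\end{assumption}

\subsection{Pool Implementation}

Figure~\ref{fig:pool} gives the code. Entries are stored in \emph{batches} of exactly
$B=P\lceil\log 2P\rceil$ entries, sorted by \co{high}. Batches are taken from one stack
and put back on another, and the stacks exchange roles when the first is found empty.
After every $B$ additions, a process performs a \emph{flush}, which visits its own
entries and up to $90$ batches. A process never holds more than $92B$ entries. Entries
are moved and never duplicated, so two visits to the same entry never overlap.

\begin{figure}[t]
\begin{lstlisting}
int announce() { Ann[p].swcopy(&Clock); return Ann[p].read(); }
void unannounce() { Ann[p].write(@$\bot$@); }
class Entry { T* obj; int low, high; };
class Pool {
  Stack<List<Entry*>> S[2]; int Epoch = 0;   // shared
  List<Entry*> fresh, rest;                  // local to p, initially empty
  List<Entry*> take() {
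    int i = Epoch; List<Entry*> b = S[i mod 2].pop();
    if (b is empty) CAS(&Epoch, i, i+1);     // the stack was empty
    return b; }
  void put(List<Entry*> b) { S[(Epoch+1) mod 2].push(b); }
  void add(Entry* e) {
    fresh.append(e);                         // e is now in the pool
    if (fresh.size() < B) return;            // otherwise, flush
    work = merge of fresh, rest and the results of 90 calls to take();
    fresh = rest = empty list;
    ar = the timestamps read from Ann[0..P-1], sorted;
    while (work is not empty) {
      e = work.removeFirst();
      bool clear = (no element of ar lies in [e->low, e->high));
      if (!visit(e, clear)) rest.append(e); }
    while (rest.size() >= B) put(rest.removeFirst(B)); } };
\end{lstlisting}
\caption{Announcements and the pool.}\label{fig:pool}
\end{figure}

\subsection{Properties of the Pool}

\begin{lemma}\label{lem:pool}
An added entry that is unneeded stays unneeded, and \co{visit(e,true)} is called only
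if \co{e} is unneeded. An \co{add} makes $O(1)$ amortized calls to \co{visit}. Outside
these calls it is wait-free and takes $O(1)$ amortized steps.
\end{lemma}

\begin{proof}
Every timestamp announced after an entry is added is at least its \co{high}. So a slot
of \co{Ann} whose value is outside the interval stays outside it. This gives the first
two claims. A flush visits $O(B)$ entries, performs $O(1)$ stack operations and sorts
at most $P$ numbers. To compute \co{clear}, it compares \co{low} with the largest
element of \co{ar} below \co{high}, if there is one. Since \co{work} is sorted, one
pass over \co{ar} finds all these elements. Thus a flush costs $O(B)$ steps, which we
charge to the preceding $B$ additions.
\end{proof}

An entry is \emph{served} in a window of time if, within that window, a flush reads
\co{Ann} and then completes a visit to the entry. If the entry was in the pool and
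unneeded when the window began, that visit has $\co{clear}=\co{true}$.

\begin{lemma}\label{lem:window}
Let $N$ be the maximum size of the pool in a finite execution. For every time $\tau$
there is a time $\sigma\le\tau$ such that, in the window from $\sigma$ to $\tau$,
\begin{enumerate}[label=(\alph*)]
\item all but at most $E=182PB$ of the entries in the pool at $\sigma$ are served, and
\item at most $A=N/30+2PB$ entries are added.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the period in which $\co{Epoch}=j$ \emph{epoch} $j$. If $\tau$ is in epoch $i$,
let $\sigma$ be the start of epoch $\max(i-2,0)$.

(a) If $i<2$, the pool is empty at $\sigma$. Otherwise both stacks are empty at some
point of the window, since epoch $j$ ends only after a pop in that epoch finds
$\co{S}[j\bmod2]$ empty. So every batch on a stack at $\sigma$ is popped by $\tau$. An
unserved entry was therefore held by a process at $\sigma$, or was popped by a flush
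that is unfinished at $\tau$. There are at most $92PB+90PB$ such entries.

(b) Consider the pops in one epoch $j$. At most $P$ of them use a value of \co{Epoch}
read before the epoch began. At most $P$ others find an empty stack, since the epoch is
over once such a process has executed its CAS. Each remaining pop removes a batch from
$\co{S}[j\bmod2]$. This stack starts the epoch with at most $N/B$ batches. It gains at
most $P$, from calls to \co{put} that read \co{Epoch} before the epoch began. Hence the
window contains at most $3(N/B+3P)$ pops. A process that performs $f$ complete flushes
in the window makes at least $90f$ pops and at most $(f+1)B$ additions there. The
number of additions is thus at most $PB+\frac{B}{90}\cdot3(N/B+3P)\le A$.
\end{proof}

\section{Compacting Version Lists}\label{sec:lists}

A version list initially contains only a sentinel \nil, with timestamp $-\infty$. The
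operation \co{getHead()} returns the newest node. The operation \co{tryAppend(x,y)}
appends $y$ if $x$ is still the newest node, and reports whether it did. The operation
\co{deprecate} hands a superseded node to the collector. Finally, \co{find(x,t)} must
return the newest node, among \nil\ and all nodes ever appended up to and including $x$,
whose timestamp is at most~$t$. Clients follow the same discipline as in the MVGC
scheme of~\cite{BBF21}.

\begin{assumption}\label{ass:list}\mbox{}
\begin{enumerate}
\item In \co{tryAppend(x,y)} and \co{find(x,t)}, the node $x$ has been the head and its
timestamp is set, and $y$ is a new node. Timestamps do not change once set, and are
non-decreasing in the order of appending.
\item After a successful \co{tryAppend(x,y)} with $x\ne\nil$, the caller invokes
\co{deprecate(x,y->ts)} before it attempts another append. There are no other calls to
\co{deprecate}, and the resulting entries satisfy Assumption~\ref{ass:pool}.
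\item The caller of \co{find(x,t)} has $t$ announced throughout the call, and all nodes
appended after $x$ receive timestamps greater than $t$.
\item A list is \emph{destroyed}, by clearing its head pointer, only when no
\co{getHead}, \co{tryAppend} or \co{find} on it is pending or will be invoked.
\end{enumerate}
\end{assumption}

\subsection{Version List Implementation}

The $n$th node appended to a list has \emph{rank}
\[
  r(n)=2\nu(n)-3\lfloor\log n\rfloor ,
\]
where $2^{\nu(n)}$ is the largest power of two dividing $n$. These ranks lie between
$-3\lfloor\log\Lm\rfloor$ and $0$, so they take at most
$\lambda=3\lfloor\log\Lm\rfloor+1$ values. The sentinel has index $0$ and rank $1$. The
words \emph{higher} and \emph{lower} always refer to ranks.

\begin{lemma}\label{lem:rank}
If $1\le a<b$ and $r(a)=r(b)$, then $r(c)>r(a)$ for some $c$ with $a<c<b$.
\end{lemma}

\begin{proof}
Let $k=\lfloor\log a\rfloor$. If $\lfloor\log b\rfloor=k$, then $\nu(a)=\nu(b)$ and
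$c=a+2^{\nu(a)}$ works. Otherwise $r(b)\le-k-1<r(2^k)$, so $a\ne2^k$. Then
$\nu(a)\le k-1$ and $r(a)\le-k-2<r(2^{k+1})$, so $c=2^{k+1}$ works.
\end{proof}

\begin{figure}[t]
\begin{lstlisting}[firstnumber=23]
class Node { Value val; int ts, index, rank; bool dead = false;
             <Node* next, bool frozen> link; Entry* entry; };
Node* Head = nil;                  // one per list; all lists share one pool
Node* getHead() { return Head; }
bool tryAppend(Node* x, Node* y) {
  y->index = x->index + 1; y->rank = r(y->index); y->link = <x,false>;
  return CAS(&Head, x, y); }
void deprecate(Node* x, int high) {
  x->entry = new Entry(x, x->ts, high); pool.add(x->entry); }
Node* find(Node* x, int t) {
  while (x->ts > t) x = x->link.next;
  return x; }
void compact(Node* y) {
  while (true) {
    Node* x = y->link.next;                              @\label{l:readx}@
    if (!x->dead) return;
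    <w,f> = x->link;                                     @\label{l:readw}@
    if (y->link.frozen) return;                          @\label{l:check}@
    if (x->rank >= max(y->rank, w->rank)) return;        @\label{l:rank}@
    if (!f) CAS(&x->link, <w,false>, <w,true>);          @\label{l:freeze}@
    else if (CAS(&y->link, <x,false>, <w,false>)) {      @\label{l:splice}@
      if (y->rank > x->rank) x->link = <y,true>;         @\label{l:redirect}@
      x->entry->obj = null; } } }                        @\label{l:detach}@
bool visit(Entry* e, bool clear) {
  Node* y = e->obj;
  if (y == null) return true;      // the node has been spliced out
  if (clear) y->dead = true;
  compact(y);
  <x,f> = y->link;
  if (f || (y->dead && x == nil)) { e->obj = null; return true; }
  return false; }
\end{lstlisting}
\caption{Version lists and their collector.}\label{fig:list}
\end{figure}

Figure~\ref{fig:list} gives the code. A visit to a node $y$ marks it \emph{dead} if it
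was found to be unneeded. Whether or not $y$ is dead, the visit then calls
\co{compact(y)}, which removes the node $x$ after $y$ for as long as $x$ is dead and
has a higher neighbour. A removal first \emph{freezes} $x$ (line~\ref{l:freeze}) and
then \emph{splices} it out (line~\ref{l:splice}). Lines~\ref{l:redirect}
and~\ref{l:detach} are there for memory reclamation (Section~\ref{sec:reclaim}).

Call a node \emph{spent} if it is frozen, or is dead and points to \nil. The following
facts can be read off the code. Spliced nodes are frozen, and frozen nodes are dead.
Being dead, frozen or spent is permanent. An entry is dropped only if its node is
spent, and any visit that starts after the node is spent drops it. Since each node has
one entry, \emph{at most one call to \co{compact(y)} is in progress at any time}.

A link is a pointer and a bit. To fit it in one word, we store a pointer to an
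immutable record holding the pair. Until it is frozen, a link only moves to older nodes
(Invariant~\ref{inv}), so it never holds the same pair twice. Comparing records in a
CAS is therefore equivalent to comparing pairs.

\subsection{Properties of the Version Lists}

A node is \emph{linked} if it is \nil, or has been appended and not spliced. This
applies to destroyed lists too. We write $y\to x$ if $y$ is linked and $x$ is the next
older linked node of its list. Then $y$ is the \emph{predecessor} of $x$, $x$ is the
\emph{successor} of $y$, and the two are \emph{neighbours}. A linked node is
\emph{ripe} if it is dead and has a higher neighbour. Neither \nil\ nor the newest node
of a list is dead, since neither has been deprecated.

\begin{invariant}\label{inv}\mbox{}
\begin{enumerate}[label=(\alph*)]
\item If $y\to x$, then the link of $y$ points to $x$.
\item A ripe node stays ripe until it is spliced, and every frozen linked node is ripe.
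\item If $y\to x$, every node appended between $x$ and $y$ is lower than at least one
of them. Hence, by Lemma~\ref{lem:rank}, neighbours have different ranks.
\end{enumerate}
\end{invariant}

\begin{proof}
We use induction on steps. Suppose an iteration of \co{compact(y)} gets past
line~\ref{l:check}. Until that test $y$ was unfrozen, hence linked, and no other call
could change its link. So $y\to x$ held from line~\ref{l:readx} to the test, and
$y\to x\to w$ held at line~\ref{l:readw}. Therefore
\begin{equation}\label{eq:test}
\text{the iteration gets past line~\ref{l:rank} if and only if $x$ was ripe at
line~\ref{l:readw}.}
\end{equation}
Appending a node, marking a node dead and executing line~\ref{l:redirect} preserve all
three claims. A successful freeze finds $x$ unfrozen, hence linked. By~\eqref{eq:test}
$x$ was ripe earlier, so it still is.

A successful splice finds $y$ unfrozen and pointing to $x$, so $y\to x$. The link of
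$x$ was frozen at line~\ref{l:readw} and cannot change before $x$ is spliced, so
$x\to w$. This preserves~(a). Being frozen, $x$ is ripe, so it is lower than $y$ or
$w$. This preserves~(c). It also shows that if $x$ is higher than one of $y$ and $w$,
then the other is higher still. So a node that had a higher neighbour keeps one, which
preserves~(b).
\end{proof}

\begin{lemma}\label{lem:persist}
Suppose that at some time $y\to x$ and $x$ is ripe, and that a call to \co{compact(y)}
later begins an iteration. Then that call does not return until $y$ is frozen or $x$ is
spliced.
\end{lemma}

\begin{proof}
Otherwise, throughout its last iteration, $y$ is unfrozen, $y\to x$, and $x$ is ripe.
By~\eqref{eq:test}, none of the three tests makes that iteration return.
\end{proof}

\begin{lemma}\label{lem:frozen}
At any time, at most $2P\lambda$ nodes are both frozen and linked.
\end{lemma}

\begin{proof}
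Consider a maximal run of consecutive frozen linked nodes. Neighbours have different
ranks, and no member of the run is higher than both of its neighbours. So the ranks
along the run strictly decrease and then strictly increase, and its length is at most
$2\lambda$.

Let $x$ be the newest node of the run and $y$ its predecessor, which is unfrozen. It
suffices to show that a call to \co{compact(y)} is in progress, for then there are at
most $P$ runs. Some call \co{compact(z)} froze $x$, and at the preceding
line~\ref{l:readw} we had $z\to x$ with $x$ ripe. If $z\ne y$, then $y$ became the
predecessor of $x$ later, through a splice by \co{compact(y)}. In either case, a call
to \co{compact(y)} executed a CAS at or after a moment when $y\to x$ and $x$ was ripe.
That call must begin another iteration before returning. By Lemma~\ref{lem:persist}, it
has not returned.
\end{proof}

\begin{theorem}\label{thm:find}
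Under Assumption~\ref{ass:list}, \co{find(x,t)} is wait-free and returns the specified
node $v$. It takes $O(1+c)$ steps, where $c$ is the number of nodes appended to the
list after $v$ and before the \co{find} ends.
\end{theorem}

\begin{proof}
All nodes newer than $v$ receive timestamps greater than $t$. So if $v$ has an entry,
its interval contains $t$. By Lemma~\ref{lem:pool}, $v$ is not dead, and hence is
linked, throughout the call.

Let $x=u_0,u_1,\dots$ be the nodes reached. Each of them is $x$, \nil\ or a superseded
node, so its timestamp is set. Suppose $u_i$ is newer than $v$, so that its link is
read. Let $\sigma_i$ be the last time, up to that read, at which $u_i$ is linked. Then
$u_{i+1}$ is a neighbour of $u_i$ at time $\sigma_i$. It is the predecessor if
line~\ref{l:redirect} has redirected the link (a \emph{backward} move), and the
successor otherwise (a \emph{forward} move). Since $v$ is linked at $\sigma_i$, no move
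skips $v$, and the search can stop only at $v$. Since $u_{i+1}$ is linked at
$\sigma_i$, the times $\sigma_i$ are non-decreasing. After a backward move,
$\sigma_{i+1}$ comes after the splice of $u_i$, so $u_i$ is never reached again. There
are thus at most $c$ backward moves.

Let $d_i$ count the nodes linked at $\sigma_i$ that are newer than $v$ and no newer
than $u_i$. A forward move decreases this count. A backward move does not increase it,
because $u_{i+1}$ takes the place of $u_i$. There are thus at most $d_0\le c$ forward
moves. Finally, a backward move increases the rank, and ranks are bounded above. So the
search ends even if appends continue forever.
\end{proof}

\begin{theorem}\label{thm:time}
Under Assumption~\ref{ass:list}, \co{announce}, \co{unannounce}, \co{getHead} and
\co{tryAppend} take $O(1)$ steps, and \co{deprecate} is wait-free and takes $O(1)$
amortized steps.
\end{theorem}

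\begin{proof}
By Lemma~\ref{lem:pool}, only the iterations of \co{compact(y)} remain to be counted.
An iteration that starts with $y$ frozen returns. So every iteration of a call, except
possibly the last two, executes a CAS and ends with $y$ unfrozen. If this is the CAS of
line~\ref{l:splice}, it succeeds. If it is the CAS of line~\ref{l:freeze}, it succeeds
or finds that the link of $x$ has changed. Hence, during the iteration, the successor
of $y$ is frozen or spliced, or the successor's successor is spliced. Charge the
iteration to that event.

There is at most one running iteration for each $y$, so a freeze is charged at most
once and a splice at most twice. Each node is frozen at most once and spliced at most
once, and only after it is deprecated. This gives the amortized bound. A single call
charges only events at the finitely many nodes older than $y$, so it terminates.
\end{proof}

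Let $H$ be the maximum number of needed entries at any time of the execution.

\begin{theorem}\label{thm:space}
Under Assumption~\ref{ass:list}, in any finite execution, the maximum size $N$ of the
pool is at most $18H+O(P^2\log P+P\log\Lm)$. At any time, any $M$ lists contain
$O(M+H+P^2\log P+P\log\Lm)$ linked nodes in total.
\end{theorem}

\begin{proof}
Let the pool have size $N$ at time $\tau_3$. Apply Lemma~\ref{lem:window} three times,
going backwards, to obtain consecutive windows with endpoints
$\tau_0\le\tau_1\le\tau_2\le\tau_3$. We show that the first window marks most unneeded
nodes dead, the second makes about a third of them spent, and the third drops those.

\emph{First window.} Consider the linked nodes at $\tau_1$, other than \nil\ and the
newest node of each list. Call such a node \emph{bad} if it is not dead, or is frozen,
or has an entry in the pool that is not served in the second window. If it is not dead,
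then its entry has not yet been added, or was added in the first window, or was needed
at $\tau_0$, or was in the pool at $\tau_0$ and not served in the first window. With
Lemma~\ref{lem:frozen}, the number $\beta$ of bad nodes therefore satisfies
\[
  \beta\le(P+A+H+E)+2P\lambda+E .
\]
Call the remaining nodes \emph{good} if their entries are in the pool at $\tau_1$. A
node under consideration that is neither good nor bad is spent and unfrozen, so it is
dead and points to \nil.

\emph{Second window.} Good nodes are served in this window. By Lemma~\ref{lem:persist},
if $y$ is good and its successor $x$ is ripe at $\tau_1$, then by $\tau_2$ either $y$
is frozen or $x$ is spliced. Cut each maximal run of good nodes into triples, starting
at its newer end, possibly leaving a remainder of one or two nodes.

In a triple $a\to b\to c$, the lower of $b$ and $c$ is ripe and has a good predecessor.
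So some member of the triple is frozen, and hence spent, at $\tau_2$.

Let $y$ be the oldest node of a remainder, and suppose that its successor $x$ is not
bad. Then either $x=\nil$, or $x$ is dead and points to \nil\ and so is ripe. In both
cases $y$ is spent at $\tau_2$. Hence at most $\beta$ remainders have no spent member.
It follows that at most $\frac23N+2\beta$ good nodes are unspent at $\tau_2$. An entry
in the pool at $\tau_1$ whose node is unspent at $\tau_2$ belongs to a good or bad
node, so there are at most $\frac23N+3\beta$ such entries.

\emph{Third window.} Every other entry in the pool at $\tau_3$ was added after
$\tau_1$, or had a spent node at $\tau_2$ and was not served in the third window. Since
$A=N/30+2PB$,
\[
  N\le\tfrac23N+3\beta+2A+E\le\tfrac23N+5A+3H+O(PB+P\lambda)
   =\tfrac56N+3H+O(PB+P\lambda).
\]
This proves the first claim.

For the second, consider a linked node other than \nil\ that is not an \emph{end} of
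its list, meaning the newest node or the predecessor of \nil. It is frozen, or its
entry is in the pool, or its entry has not yet been added. Over all lists, destroyed or
not, there are at most
\begin{equation}\label{eq:inner}
  2P\lambda+N+P
\end{equation}
such nodes. Each list has at most two ends.
\end{proof}

\section{Memory Reclamation}\label{sec:reclaim}

We now make every pointer to a node, link record or entry a reference-counted pointer.
Each shared pointer that Figure~\ref{fig:list} overwrites has a known previous value,
so these writes can be done by CAS. The sentinel is permanent, and the list cells that
make up batches are freed by the process holding them. Nothing else changes. In
particular, destroying a list just releases its head pointer.

\begin{theorem}\label{thm:reclaim}
Under Assumption~\ref{ass:list}, with reference counting, all operations are wait-free,
and the time bounds of Theorems~\ref{thm:find} and~\ref{thm:time} hold as expected
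amortized bounds. Creating or destroying a list takes $O(1)$ expected amortized steps.
If $M$ lists currently exist and clients hold $K$ pointers to nodes, the space in use
is
\[
  O\bigl(M+H+P^2\log P+(P^2+K)\log\Lm\bigr).
\]
\end{theorem}

\begin{proof}
Call a spliced node $x$ \emph{settled} once the process that spliced it has executed
lines~\ref{l:redirect} and~\ref{l:detach}. Until then, that process holds pointers to
$x$, $y$ and $w$. No entry points to a settled node. Moreover, \emph{a settled node
points to a higher node}: $x$ was ripe when spliced, so if $y$ is not higher than $x$,
then $w$ is.

\emph{Time.} Each pointer operation costs $O(1)$ expected steps, and we charge the
disposal of a record to its creation. When a node is disposed of, its entry no longer
points to anything. So a cascade of disposals follows a single path of links, and can
run as a loop with $O(1)$ local pointers. If it disposes of a linked node, the list has
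been destroyed and has finitely many nodes. Otherwise it proceeds through settled
nodes, whose ranks increase. In both cases it terminates.

\emph{Space.} A linked node points to an older linked node, and a spliced node points
to one that was spliced later or is still linked. So links form no cycle. A node and
its entry point to each other only while the entry is in the pool or about to be added.
Consequently, every allocated record is reachable from a \emph{root}: one of the $M$
head pointers, one of at most $N$ entries in the pool, or a \emph{loose} pointer. A
loose pointer is one held by a client or in a local variable, or one whose decrement is
deferred. There are $O(P^2+K)$ of them.

Each root leads into only one list, so it keeps at most two ends allocated.
By~\eqref{eq:inner}, the number of allocated linked nodes is $O(M+N+P\lambda+P^2+K)$. A
node that was never appended is allocated only while a loose pointer refers to it.

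Head pointers and linked nodes point only to linked nodes, and entries do not point to
settled nodes. An unsettled spliced node and the target of its link are both held by
loose pointers. So every allocated spliced node is reached as follows: start at a loose
pointer, go to the first appended node it leads to, and then follow links of settled
nodes. Ranks increase along such a path, so $O((P^2+K)\lambda)$ spliced nodes are
allocated.

Each node and each root accounts for $O(1)$ further records, and the tools of
Section~\ref{sec:prelim} add $O(P^2)$ space. Theorem~\ref{thm:space} now gives the
bound.
\end{proof}

\section{Application to Snapshottable Data Structures}\label{sec:app}

\paragraph{The Multiversioning Scheme.}
Wei et al.~\cite{WBB21} add snapshots to a CAS-based data structure by replacing its
CAS objects with \emph{versioned} ones. The structure's own operations, called
\emph{frontier operations}, use \co{vRead} and \co{vCAS}. A \emph{snapshot query}
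obtains a timestamp $t$ from \co{takeSnapshot}, explores the structure from its roots
using \co{readVersion(t)}, and finally calls \co{unannounce}. As
in~\cite{BBF21,WBB21}, we assume that a query reads each object at most once.

\begin{figure}[t]
\begin{lstlisting}[firstnumber=54]
int takeSnapshot() { int t = announce(); CAS(&Clock, t, t+1); return t; }
void initTS(Node* x) {             // a new node has ts == TBD
  if (x->ts == TBD) { int t = Clock; CAS(&x->ts, TBD, t); } }
// each versioned CAS object owns one version list
VersionedCAS(Value a) { Node* x = new Node(a); tryAppend(nil, x); initTS(x); }
Node* current() { Node* x = getHead(); initTS(x); return x; }
Value vRead() { return current()->val; }
Value readVersion(int t) { return find(current(), t)->val; }
bool vCAS(Value a, Value b) {
  Node* x = current();
  if (x->val != a) return false;
  if (a == b) return true;
  Node* y = new Node(b);
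  if (!tryAppend(x, y)) { current(); return false; }
  initTS(y); deprecate(x, y->ts); return true; }
\end{lstlisting}
\caption{The versioned CAS objects of~\cite{WBB21} on top of our lists.}\label{fig:vcas}
\end{figure}

Figure~\ref{fig:vcas} shows their algorithm on top of our lists. Without \co{deprecate},
and with \co{announce} replaced by a read of \co{Clock}, it is Algorithm~1
of~\cite{WBB21}. Their Theorem~2 states that this algorithm is linearizable, with
\co{readVersion(t)} returning the object's value at the \co{takeSnapshot} that returned
$t$. That call is linearized when \co{Clock} changes from $t$ to $t+1$.

\paragraph{Applying the Collector.}
A node's timestamp is read from \co{Clock} after the node is appended, and is set
before the appending operation calls \co{deprecate} or returns. It is also set before
the node is superseded or used to start a \co{find}. This gives parts~1 and~2 of
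Assumption~\ref{ass:list}. Part~3 holds because $\co{Clock}>t$ once \co{takeSnapshot}
has returned $t$. By Theorem~\ref{thm:find}, collection does not change the result of
any operation.

The nodes of the data structure itself, called \emph{DNodes}, must also be reclaimed.
We adopt the setting of~\cite{BBF21}. The original structure has a reclamation scheme
that calls \co{retire(d)} after the DNode $d$ has left the structure for good, and
later \co{free(d)}, when no frontier operation will access $d$ again. The \emph{birth}
timestamp of $d$ is read from \co{Clock} before $d$ is attached, and its
\emph{retirement} timestamp is read at \co{retire(d)}. A DNode is \emph{necessary} if
\co{free} has not been called on it, or if an announced timestamp lies in
$[\text{birth},\text{retirement})$. A version is \emph{necessary} if it heads a list of
a DNode on which \co{free} has not been called, or if its interval contains an
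announced timestamp. Let $D$ and $V$ be the maximum numbers of necessary DNodes and
versions at any time.

We use a second pool, with the same array \co{Ann}. A call to \co{retire(d)} adds an
entry for $d$ with the interval $[\text{birth},\text{retirement})$, which satisfies
Assumption~\ref{ass:pool}. A call to \co{free(d)} now only sets a flag in $d$. A visit
that has $\co{clear}=\co{true}$ and finds the flag set destroys the lists of $d$, frees
$d$, and drops and frees the entry. Other visits do nothing.

This is safe. A query with timestamp $t$ reaches only DNodes that were in the structure
when \co{Clock} changed from $t$ to $t+1$. Their intervals contain $t$, so by
Lemma~\ref{lem:pool} none is freed during the query. The flag protects frontier
operations. In particular, part~4 of Assumption~\ref{ass:list} holds.

As in~\cite{BBF21}, the space bound covers DNodes, versions and everything the
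collector stores. It excludes the working memory of queries and of the original
reclamation scheme.

\begin{theorem}\label{thm:appspace}
If DNodes and versions have constant size, the snapshottable data structure uses
$O(D+V+P^2\log P+P^2\log\Lm)$ space.
\end{theorem}

\begin{proof}
Let the second pool reach its maximum size $N'$ at time $\tau$, and take $\sigma$ from
Lemma~\ref{lem:window}. An entry present at $\tau$ was added after $\sigma$, or was
present at $\sigma$ and not served, or belongs to a DNode that was necessary at
$\sigma$. Hence $N'\le N'/30+2PB+E+D$, and $N'=O(D+P^2\log P)$. At most $D+P$ allocated
DNodes are outside this pool. So the number of allocated DNodes, and with it the number
$M$ of existing lists, is $O(D+P^2\log P)$. Now apply Theorem~\ref{thm:reclaim} with
$H\le V$ and $K=O(P)$.
\end{proof}

\begin{theorem}\label{thm:apptime}
A snapshot query that reads each object at most once takes expected amortized time
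proportional to its sequential complexity plus the number of \co{vCAS} operations
concurrent with it. Frontier operations have the same asymptotic expected amortized
time as in the original data structure. All operations of Figure~\ref{fig:vcas} and of
the collector are wait-free.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pool} and Theorem~\ref{thm:reclaim}, everything we have added is
wait-free and, apart from \co{readVersion}, takes $O(1)$ expected amortized steps per
call. Here the destruction of a list is charged to its creation. This proves the claim
about frontier operations.

A call to \co{readVersion(t)} costs $O(1+c)$, where $c$ counts nodes of that object's
list that are appended before the call ends and receive timestamps greater than $t$.
Such a timestamp is read from \co{Clock} after the query announced $t$, and before the
\co{vCAS} that appended the node returns. So that \co{vCAS} is concurrent with the
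query. The query reads each object at most once, so no \co{vCAS} is counted twice.
\end{proof}

\end{document}
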